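# The Least Error of Agents that Learn About Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents learn together, the correct behavior of each one moves as the others adapt. The CLRI framework estimates the error that a given learner suffers as a result. We calculate the least error that *any* learners can achieve in a large system whose agents affect each other through a sparse random network. A difference equation built from the agents' impacts determines the attainable errors, exactly for two actions and in the limit of many actions. For identical agents with total impact $\lambda>1$ and many actions, the least error is $1-(1+\ln\lambda)/\lambda$. A local rule approaches this limit in every game, in a number of rounds independent of the population size $n$. In random games no rule improves on it in $o(\log n)$ rounds, even if every action is public and computation is free. That horizon is sharp.

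*Keywords:* Multi-Agent Learning, Uncoupled Dynamics, Communication Complexity.

## 1 Introduction

In a multi-agent system (MAS), an agent that corrects its own behavior can make other agents wrong. Vidal and Durfee [1] called this the *moving target function problem*. Their CLRI framework describes a learner by its change, learning and retention rates, and describes the system by the impact agents have on one another. From these parameters it estimates the error, the probability that an agent takes the wrong action. The estimate falls to zero when impacts are small and stays positive when they are large.

This leaves a designer with several questions. Is the remaining error the fault of the learning algorithm or of the system? How much of it could better agents remove? Can the answer be read off the impacts?

We answer these questions for large systems with random, sparse dependencies. There is an error floor that depends on the impacts and binds all learning algorithms. It can be approached in a bounded number of rounds. In random games, going below it takes as many rounds, up to a constant factor, as announcing the game in public. The floor appears even though these games have profiles in which almost everyone is correct.

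Section 2 sets out the framework. Section 3 gives the difference equation and the theorems, and Section 4 works through two examples. Section 5 constructs an optimal learning rule, and Section 6 proves that it cannot be beaten. Sections 7 to 9 cover related work, limitations and a summary.

## 2 A Framework for Large MASs

### 2.1 The Agents and their Targets

There are $m$ classes of $n$ agents each, and a set $A$ of $q\ge2$ actions. A nonnegative $m\times m$ matrix $\Lambda$ describes the coupling between classes. We fix $m,q,\Lambda$ and let $n\to\infty$. We write "whp" for "with probability tending to 1".

An agent $j\neq i$ of class $b$ is a **parent** of an agent $i$ of class $a$ with probability
$$p_{ab}=\Lambda_{ab}/(n+\Lambda_{ab}),$$
independently over ordered pairs. Thus $i$ has about $\Lambda_{ab}$ parents in class $b$ on average. Parents are listed class by class, in random order within a class.

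The **type** $\theta_i$ of agent $i$ consists of its parents $j_1,\dots,j_k$ and a function $f:A^k\to A$. In the action profile $x$, its **target** is
$$\Delta(\theta_i,x)=f(x_{j_1},\dots,x_{j_k}).$$
The **error** $\mathrm{err}_a(x)$ is the fraction of class $a$ whose action differs from its target. Targets are best responses, so a profile with zero error is a pure Nash equilibrium.

Our learning rule works for arbitrary functions $f$. The lower bounds use two random families, in which the agents' functions are drawn independently.

* In a **flat game**, $f$ is uniformly random. This is what independent, identically and continuously distributed payoffs produce. A target that moves lands on a uniformly random new action, as in [1].
* In a **parity game**, $A=\{0,1\}$ and $f$ is the sum modulo 2 of its arguments and one fixed, uniformly random bit.

The **impact** of $j$ on $i$ is the probability that changing $j$'s action changes $i$'s target. It equals $(1-1/q)p_{ab}$ in flat games and $p_{ab}$ in parity games.

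We treat one world state. With a fixed finite set of states, each carrying an independent game, the results apply state by state.

### 2.2 A Model of Arbitrary Learning Algorithms

In each round of a **learning process**, every agent chooses an action. Its choice may be any function of its identity, its own type, the parameters of the model, the past actions of all agents, and private or shared random coins. The only restriction is that it does not see other agents' types. In particular, agents may use actions as signals.

The lower bounds hold in a broader model. A **protocol of length $M$** writes $M$ symbols of $A$ on a public board. The coins and the earlier symbols determine who writes next, and the writer may also use its own type. The coins and the final board determine an output profile $x$. A learning process of $T$ rounds is a protocol of length $mnT$.

Operations and inequalities on vectors are coordinatewise, and a scalar added to a vector is added to every coordinate. We write $|v|$ for the $\ell^1$ norm and $\rho$ for the spectral radius.

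## 3 Calculating the Least Error

For $d\ge0$ define
$$\varphi_a(d)=1-\exp(-(\Lambda d)_a).$$
This is the limiting probability that an agent of class $a$ has a parent in a given set containing a fraction $d_b$ of each class $b$. For a proposed error vector $e\ge0$, consider the difference equation
$$d^0=1,\qquad d^{t+1}=\big(\varphi(d^t)-e\big)_+ .\tag{1}$$

A nonzero vector $d\ge0$ **blocks** $e$ if
$$e_a<\varphi_a(d)-d_a\quad\text{whenever } d_a>0 .$$
Let $\mathcal R$ be the set of vectors $e\ge0$ that are not blocked. It is closed, and increasing a vector keeps it in $\mathcal R$.

**Lemma 1.** *A vector $e\ge0$ lies in $\mathcal R$ if and only if, for every $\varepsilon>0$, Eq. (1) with $e+\varepsilon$ in place of $e$ reaches $0$ in finitely many steps.*

*Proof.* The iteration is monotone and continuous, so it decreases to a fixed point. A nonzero fixed point blocks $e$. If the limit is $0$, then eventually $\varphi(d^t)<\varepsilon$, and so $d^{t+1}=0$.

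Conversely, if $d$ blocks $e$, then $d\le(\varphi(d)-e-\varepsilon)_+\le1$ for small $\varepsilon$. By induction $d^t\ge d$ for all $t$. ∎

**Theorem 1 (the limit can be reached).** *Let $e\in\mathcal R$ and $\varepsilon>0$. There are a learning rule and a time $T$, depending only on $\Lambda,e,\varepsilon$, with the following property. For any target functions, even ones chosen by an adversary who sees the network, whp the profiles $x^t$ satisfy*
$$\mathrm{err}(x^t)\le(1-1/q)\,e+\varepsilon\qquad\text{for all }t\ge T.$$

**Theorem 2 (the limit cannot be beaten).** *Let $x$ be the output of any protocol of length $o(n\log n)$, and let $\varepsilon>0$. The following hold whp.*

*(a) In parity games, $2\,\mathrm{err}(x)+\varepsilon\in\mathcal R$.*

*(b) In flat games, $\mathrm{err}(x)+q^{-1/2}+\varepsilon\in\mathcal R$.*

*(c) In flat games with $(1-1/q)\rho(\Lambda)>1$, some class has error at least a positive constant depending only on $\Lambda$ and $q$.*

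**Theorem 3 (the horizon is sharp).** *In flat and parity games, whp some profile has error $o(1)$. For every $\varepsilon>0$, some learning process reaches error at most $\varepsilon$ whp in $O(\log n)$ rounds.*

Call a vector $v\ge 0$ **attainable** if, for every $\varepsilon>0$, some process of $o(\log n)$ rounds has error at most $v+\varepsilon$ whp. Theorems 1 and 2 give two exact answers.

* The vectors attainable in all two-action games are exactly those of $\frac12\mathcal R$. Parity games are a hardest case.
* The vectors attainable in all games, for every finite action set, are exactly those of $\mathcal R$. Flat games are a hardest case as $q\to\infty$.

Part (c) is sharp for every $q$. Suppose all agents in a flat game start from random actions and play their current targets in each round. The calculation of Derrida and Pomeau [10], applied on the tree of Section 5.1, gives the limiting errors
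$$e^{t+1}=(1-1/q)\varphi(e^t).$$
A nonzero fixed point $d$ has $d_a<(1-1/q)(\Lambda d)_a$ on its support, which forces $(1-1/q)\rho(\Lambda)>1$. Otherwise the errors tend to zero. So in flat games, zero error is attainable by some algorithm exactly when it is attainable by this simplest one.

## 4 Two Examples

### 4.1 Identical Agents

Let $m=1$ and $\Lambda=\lambda$. Then $\mathcal R=[E(\lambda),\infty)$, where
$$E(\lambda)=\max_{d\ge0}\big(1-\exp(-\lambda d)-d\big)=\begin{cases}0,&\lambda\le1,\\[2pt] 1-\dfrac{1+\ln\lambda}{\lambda},&\lambda>1.\end{cases}\tag{2}$$

We can compare this with the CLRI estimate. Take retention rate 1, change rate $c>0$ and learning rate $l\le c$, and let $n,q\to\infty$. The error equation of [1] becomes
$$1-e^{t+1}=\exp(-\lambda c\,e^t)\,(1-e^t+l\,e^t).$$
At a positive fixed point, $(1-e)\lambda c\le l$, so $e\ge1-1/\lambda$. For many actions we obtain the following errors.

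| Total impact $\lambda$ | Always play the target | CLRI estimate, best rates | Least possible |
|---|---|---|---|
| 1.5 | 0.583 | 0.333 | 0.063 |
| 2 | 0.797 | 0.500 | 0.153 |
| 5 | 0.993 | 0.800 | 0.478 |

The CLRI equation places the transition correctly. Above it, the best possible fraction of correct agents exceeds the best CLRI estimate by a factor of $1+\ln\lambda$.

### 4.2 Two Classes

Suppose two classes each depend only on the other, with $\Lambda_{12}=\Lambda_{21}=\lambda>1$. Write $\psi(d)=1-\exp(-\lambda d)$. By Lemma 1, $(e,e)\in\mathcal R$ exactly when $e\ge E(\lambda)$. By the definition of blocking, $(e,0)\in\mathcal R$ exactly when $e\ge\max_d[\psi(\psi(d))-d]$.

This maximum is strictly less than $2E(\lambda)$. Equality would require both $d$ and $\psi(d)$ to be the unique maximizer in Eq. (2), and then $E(\lambda)=0$.

Thus $\mathcal R$ need not be convex. In this symmetric system it is better to place all errors on one class than to share them equally. At $\lambda=5$ the average errors are about $0.39$ and $0.48$, respectively.

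## 5 A Learning Rule that Reaches the Limit

We now prove Theorem 1. Some agents become **anchors**, which hold a fixed action. The rest are **followers**, which play their targets. Followers settle if they form no long chain of dependencies, so the task is to cut all long chains with few anchors. The agents find these anchors by running a slow, controlled epidemic of marks.

### 5.1 Preparations

Each agent adds every other agent to its parent list with probability $\varepsilon/(mn)$, and ignores the additions when computing its target. In the limit this adds $\varepsilon/m$ to every entry of $\Lambda$, and at most $\varepsilon$ to $\varphi$ on $[0,1]^m$. We may therefore assume that all entries of $\Lambda$ are positive and that $e+\varepsilon\in\mathcal R$. Put $e'=e+2\varepsilon$. In this section $C$ and $\kappa$ denote positive constants depending only on $\Lambda,e,\varepsilon$.

By Lemma 1, Eq. (1) with $e'$ reaches zero. Reverse that sequence and interpolate linearly. This gives a nondecreasing Lipschitz path $\gamma:[0,1]\to[0,1]^m$ from $0$ to $1$. A point $\gamma$ between $d^{t+1}$ and $d^t$ satisfies
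$$\varphi(\gamma)\le\varphi(d^t)\le d^{t+1}+e'\le\gamma+e'.\tag{3}$$

We first analyze the rule on the random tree in which each agent of class $a$ has independent $\mathrm{Poisson}(\Lambda_{ab})$ numbers of parents in the classes $b$. We then use the standard local limit of a sparse random network. To any fixed depth, the ancestors of two given agents whp form disjoint trees, and these converge in law to independent Poisson trees.

### 5.2 The Marking Stage

Choose $0<\sigma\le1/2$, an integer $L$, and $\eta>0$. There are $L$ phases, and phase $k$ has **cap** $\gamma^k=\gamma(k/L)$. An agent announces that it is being marked by playing a designated action, and plays a different action otherwise.

With probability $\sigma$ an agent is a **seed**. A seed picks a uniformly random phase and is marked in the first round of that phase. A non-seed is **hit** in the first round in which one of its parents is marked. In the next round it either marks itself or **declines** for good.

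Let $u^t_a$ be the probability that an agent of class $a$ is marked by round $t$. Let $y^t_a$ be the probability that it is a non-seed marked by round $t$. Both vanish for $t\le0$. Put $\Phi=(1-\sigma)\varphi$. By Poisson thinning, the probability of being hit by round $t$ is $\Phi_a(u^t)$.

In round $t$ of phase $k$, an agent of class $a$ that was just hit marks itself with the largest probability that keeps $y^t_a\le\gamma^k_a$. Hence
$$y^t=\min\big\{\gamma^k,\;y^{t-1}+\Phi(u^{t-1})-\Phi(u^{t-2})\big\}.\tag{4}$$
A phase ends with its first round in which $|u^t-u^{t-1}|\le\eta$. Since $u^t$ is nondecreasing and bounded, every phase ends. The whole schedule, including its length $T_0$, is deterministic and can be computed in advance.

Let $w^k$ be the value of $u$ at the end of phase $k$, with $w^0=0$. Put $v^k=w^k-w^{k-1}$, and let $J(w)$ be the Jacobian of $\Phi$ at $w$. The next lemma shows that no phase produces an avalanche, and that the epidemic ends in a subcritical state.

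**Lemma 2.** *If $\eta$ is small enough in terms of $\sigma$ and $L$, then $|v^k|\le C/\sqrt L$ for all $k$, and $\rho(J(w^L))<1$.*

*Proof.* Let $Z_k$ be the set of classes strictly below their cap at the end of phase $k$, with $Z_0=\emptyset$. For these classes the cap never binds during phase $k$.

Sum Eq. (4) over the phase and add the seed mass $\sigma/L$. Replacing the next-to-last value of $u$ in a phase by the last one costs at most $C\eta$. So for $C\eta<\sigma/L$,
$$v^k_a\le\Phi_a(w^k)-\Phi_a(w^{k-1})+2\sigma/L\quad\text{for all }a,\tag{5}$$
$$v^k_a>\Phi_a(w^k)-\Phi_a(w^{k-1})\quad\text{for }a\in Z_k.\tag{6}$$
The function $1-\exp(-z)$ is strongly concave on bounded intervals, and all entries of $\Lambda$ are positive. Therefore
$$J(w^k)v^k\le\Phi(w^k)-\Phi(w^{k-1})\le J(w^{k-1})v^k-\kappa|v^k|^2.\tag{7}$$

The seeds make $v^k$ strictly positive. By (6) and (7), the principal submatrix of $J(w^k)$ on a nonempty $Z_k$ has spectral radius less than 1. Since $\gamma^L=1$ and $y\le1-\sigma$, the set $Z_L$ contains every class. This proves the second claim.

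If $a\notin Z_{k-1}$, then $v^k_a\le\gamma^k_a-\gamma^{k-1}_a+\sigma/L\le C/L$. This proves the first claim when $Z_{k-1}$ is empty.

Otherwise let $\xi$ be the left Perron vector, with sum 1, of the submatrix of $J(w^{k-1})$ on $Z_{k-1}$. Its eigenvalue is less than 1. Averaging (5) with weights $\xi$ and using (7) gives
$$\sum_{a\in Z_{k-1}}\xi_av^k_a\le\sum_{a\in Z_{k-1}}\xi_av^k_a+C/L-\kappa|v^k|^2 .$$
Hence $|v^k|^2\le C/(\kappa L)$. ∎

### 5.3 Anchors and Followers

An agent becomes an anchor if any of the following holds:

1. It is a seed.
2. It declined.
3. Two of its parents were marked in the same phase.
4. One of its parents was marked in the last round of a phase.

The probability of having declined by round $t$ is $\Phi_a(u^{t-1})-y^t_a$. In phase $k$ it increases only when $y^t_a=\gamma^k_a$. Since $u^{t-1}\le\gamma^k+\sigma$, Eq. (3) shows that it never exceeds $e'_a+C\sigma$.

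Case 3 has probability at most $C\sum_k|v^k|^2\le C/\sqrt L$, by Lemma 2 and $\sum_k|v^k|\le m$. Case 4 has probability at most $CL\eta$. Choose $\sigma$ small, then $L$ large, then $\eta$ small. An agent of class $a$ is then an anchor with probability at most $e_a+3\varepsilon$.

A **chain** is a sequence of agents, each a parent of the one before.

**Lemma 3.** *Almost surely the tree has no infinite chain of followers.*

*Proof.* Call a non-seed **free** if none of its parents is ever marked. Free agents are unmarked. Every follower is marked or free, so in a chain of followers a free agent is followed only by free agents.

Consider a follower marked in round $t$. It was hit in round $t-1$, which belongs to the same phase by case 4. By case 3, all its other marked parents belong to later phases. Along a chain of marked followers, then, either the phase increases or the round decreases within the phase. Such a chain has at most $T_0$ agents.

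It remains to exclude infinite chains of free agents. Let $z^h_a$ be the probability that an agent of class $a$ starts a chain of $h$ free agents. Marked parents and parents that start such a chain form disjoint categories. Poisson thinning gives
$$z^{h+1}_a=(1-\sigma)\exp(-(\Lambda w^L)_a)\,\varphi_a(z^h)\le\big(J(w^L)z^h\big)_a .$$
By Lemma 2, $z^h\to0$. ∎

### 5.4 The Playing Stage

In round $T_0+1$ each anchor picks an independent uniform action and keeps it forever. From that round on, each follower plays its target against the previous round's profile.

The **height** of a follower is the length of the longest chain of followers that it starts. By induction, a follower of height at most $H$ is correct, and never changes its action, from round $T=T_0+H+1$ on. Lemma 3 and König's lemma make all heights finite. Choose $H$ so that, with probability at least $1-\varepsilon$, neither the root nor any of its parents is a follower of height greater than $H$.

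Now return to the finite network. Being an anchor and having height greater than $H$ are local properties, and neither involves the target functions. By the local limit and Chebyshev's inequality, their frequencies converge in probability to the tree values. So do the frequencies of having a parent of height greater than $H$.

Condition on the network, the target functions and the marking coins. If an anchor's ancestors form a tree to depth $T+1$, then its target in round $T$ is independent of its own random action. It is therefore wrong with probability $1-1/q$. These events are independent for anchors whose trees are disjoint, so Chebyshev's inequality applies again.

An anchor whose follower parents all have height at most $H$ keeps the same target from round $T$ on. Thus whp, for all $t\ge T$,
$$\mathrm{err}(x^t)\le(1-1/q)(e+3\varepsilon)+2\varepsilon .$$
Rescaling $\varepsilon$ proves Theorem 1. ∎

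## 6 Bounding the Error with Communication Complexity

The final board determines the output perfectly. We walk back through the board one symbol at a time, keeping a short list of guesses for the output. If the error is small, a good guess of the agents' actions is a good guess of their targets. From it we extract a guess of their parents' actions with a short description.

This compression keeps the lists from growing. The quality of the guesses obeys a difference inequality like Eq. (1), and it must end at the empty board, where no target can be guessed.

### 6.1 Measuring Uncertainty

A **loss** is a function $\ell:S\times A\to[0,1]$, where $S$ is a finite set of reports and each action has a report of zero loss. The **uncertainty** of a distribution $\mu$ on $A$ is
$$U(\mu)=\min_{s\in S}\sum_{\alpha\in A}\mu(\alpha)\ell(s,\alpha).$$

Define a reference distribution $\pi_a$ on types as follows. For each class $b$, draw $\mathrm{Poisson}(\Lambda_{ab})$ parents independently and uniformly from that class. Then draw $f$ from the flat or parity family.

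The true type of an agent $i$ in class $a$ has law $\pi_a$ conditioned on the event $R_i^0$ that its parents are distinct and differ from $i$. Indeed, a Poisson variable of mean $\Lambda_{ab}/n$ conditioned to be at most 1 has mean $p_{ab}$. Also $\pi_a(R_i^0)=1-O(1/n)$.

Write $f(\mu_1,\dots,\mu_k)$ for the law of $f$ on independent inputs with the given laws. A nondecreasing map $F:[0,\infty)^m\to\mathbb R^m$ is **admissible** if $F\le U(\text{uniform})$ and the following holds. Whenever distributions $\mu_j$ are assigned to the agents, and $d_b$ is the average of $U(\mu_j)$ over class $b$,
$$\mathbf E_{\pi_a}\,U\big(f(\mu_{j_1},\dots,\mu_{j_k})\big)\ge F_a(d).\tag{8}$$

**Proposition 4.** *Let $F$ be admissible, let $0<\varepsilon\le1$, and let $x$ be the output of a protocol of length $M=o(n\log n)$. Whp there is no nonzero $d\ge0$ such that*
$$\mathrm{err}_a(x)+\varepsilon<F_a(d)-d_a\quad\text{whenever }d_a>0 .$$

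The proof occupies Sections 6.2 to 6.4. By fixing the coins that maximize the failure probability, we may assume the protocol is deterministic.

Put $\eta=\varepsilon/(3|S|+5)$. Choose $k_0$ so that each $\pi_a$ gives mass at most $\eta$ to types with more than $k_0$ parents. Let $\Theta_a$ consist of the types in the support of $\pi_a$ with at most $k_0$ parents. Its size is polynomial in $n$.

### 6.2 What the Board Reveals

Let $\mathcal H_t$ be the first $t$ symbols. Let $R_i^t\subseteq R_i^0$ be the set of types consistent with what $i$ has written by then. The event of seeing a given $\mathcal H_t$ is the product of these sets. Given $\mathcal H_t$, the types are therefore independent, with laws $\pi_a(\,\cdot\mid R_i^t)$.

Put $B=n^{1/5}$, and call $i$ **exposed** at time $t$ if $\pi_a(R_i^t)<1/B$. Define the truncated posterior density
$$g_i^t(\theta)=\frac{\mathbf 1[\theta\in R_i^t\cap\Theta_a]}{\pi_a(R_i^t)}$$
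if $i$ is not exposed, and $g_i^t=0$ if it is. Then $0\le g_i^t\le B$.

Few agents are ever exposed. The probability of the final board is the product over agents of $\pi_a(R_i^M)/\pi_a(R_i^0)$, and its entropy is at most $M\ln q$. Every factor is at most 1, and the factor of an exposed agent is at most $2/B$. So the expected number of exposed agents is at most $M\ln q/\ln(B/2)=o(n)$.

Define
$$\hat e_a=1-\frac1n\sum_{i\in a}\mathbf E_{\theta\sim\pi_a}\Big[g_i^M(\theta)\,\mathbf 1[\Delta(\theta,x)=x_i]\Big].$$
Given $\mathcal H_M$, this is the expected fraction of class $a$ that is wrong, is exposed, or has more than $k_0$ parents. These events are conditionally independent across agents, so the fraction concentrates. Hence whp
$$\hat e_a\le\mathrm{err}_a(x)+2\eta.\tag{9}$$

For fixed $\theta$, the sequence $g_i^t(\theta)$ is a supermartingale. To see this, suppose $i$ writes next and $\theta\in R_i^t$. Let $R'$ be the part of $R_i^t$ that writes the same symbol as $\theta$. That symbol has probability $\pi_a(R')/\pi_a(R_i^t)$ and gives a new value of at most $1/\pi_a(R')$. Every other symbol gives zero. A value of zero stays zero.

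Only one agent's density changes at each step. Take a subset of class $a$ determined by $\mathcal H_t$, and sum its densities at $\theta$. By Azuma's inequality, the conditional probability that this sum rises by more than $\eta n$ between time $t$ and a given later time is at most
$$\exp\big(-\eta^2n^2/(2MB^2)\big)\le\exp(-n^{0.55})\tag{10}$$
for large $n$.

### 6.3 Short Lists of Guesses

A **guess** for class $a$ assigns a report $z_i\in S$ to each of its agents. Its loss is
$$\mathrm{loss}(z)=\frac1n\sum_{i\in a}\ell(z_i,x_i).$$
It defines a family of functions on types, indexed by $s\in S$:
$$h^{z,t}_s(\theta)=\frac1n\sum_{i:\,z_i=s}g_i^t(\theta).$$
For any nonnegative family $h=(h_s)$, define its score against the targets as
$$V_x(h)=\mathbf E_{\theta\sim\pi_a}\sum_sh_s(\theta)\big[1-\ell(s,\Delta(\theta,x))\big].$$
Keep only the terms with $\Delta(\theta,x)=x_i$ in each agent's contribution. Since $\mathbf E_{\pi_a}g_i^M\le1$, we get
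$$1-\mathrm{loss}(z)\le V_x(h^{z,M})+\hat e_a.\tag{11}$$

Let $\tau$ be a partition of the agents that refines the classes. Write $h^\tau$ for the conditional expectation of $h$ under $\pi_a$, given $k$, $f$ and the cell of each listed parent. The next lemma is a form of Frieze–Kannan regularity [14].

**Lemma 5.** *If $h_s\ge0$ and $\sum_sh_s\le2$, there is a partition $\tau$ with at most $mq^{4|S|/\eta^2}$ cells such that $|V_x(h)-V_x(h^\tau)|\le\eta$ for every profile $x$.*

*Proof.* Start with the partition into classes. If some $x$ violates the bound, split each cell by the value of $x$, obtaining $\tau'$. Then $V_x(h)=V_x(h^{\tau'})$. By Cauchy–Schwarz,
$$\sum_s\mathbf E(h_s^{\tau'}-h_s^\tau)^2>\eta^2/|S|.$$
The left side is the increase in $\sum_s\mathbf E(h_s^\tau)^2$, which never exceeds 4. So there are at most $4|S|/\eta^2$ refinements. ∎

Fix $1\le t\le M$. Given $\mathcal H_{t-1}$, at most $n+q$ functions can occur as $g_i^t$ for an agent in class $a$. Put $K=\lceil n^{0.45}\rceil$. A **sketch** for class $a$ at time $t$ is a family
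$$h_s=\frac1K\sum_{r=1}^K\mathbf 1[s_r=s]\,g_{(r)},\qquad\text{with }\sum_sh_s\le2,$$
where each $s_r\in S$ and each $g_{(r)}$ is one of those functions. There are at most $((n+q)|S|)^K$ sketches. Attach to each a partition from Lemma 5, by a fixed rule.

The list $\mathcal L_b^{t-1}$ contains the constant guesses for class $b$. It also contains every guess for class $b$ that is constant on the cells of the partition attached to some sketch, of any class, at time $t$. The last list $\mathcal L_b^M$ contains one guess of zero loss.

Each list $\mathcal L_b^t$ is determined by $\mathcal H_t$. For large $n$ it has at most $\exp(n^{1/2})$ members.

By (10) and a union bound, the following hold whp for all $a,t,s,\theta$ and all $z\in\mathcal L_a^t$:
$$h_s^{z,M}(\theta)\le h_s^{z,t}(\theta)+\eta,\qquad\frac1n\sum_{i\in a}g_i^t(\theta)\le1+2\eta.\tag{12}$$
The second inequality uses $g_i^0\le1+\eta$. From now on assume (9) and (12).

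### 6.4 The Difference Inequality

Let $D_a^t$ be the least loss of a guess in $\mathcal L_a^t$. Then $D^M=0$. We claim that
$$D^0\ge U(\text{uniform})-\mathrm{err}(x)-\varepsilon,\qquad D^t\ge F(D^{t-1})-\mathrm{err}(x)-\varepsilon.\tag{13}$$

First take $z\in\mathcal L_a^0$. Then $h_s^{z,0}$ is at most $1+\eta$ times the fraction of agents with report $s$. For every fixed $x$, the target $\Delta(\theta,x)$ is uniform under $\pi_a$. So
$$V_x(h^{z,0})\le1-U(\text{uniform})+\eta.$$
Together with (9), (11) and (12), this gives the first inequality.

Now take $t\ge1$ and $z\in\mathcal L_a^t$. Sample $K$ agents of class $a$ independently and uniformly, and form a family $h$ from their reports $z_i$ and densities $g_i^t$. By Hoeffding's inequality, each $h_s(\theta)$ is within $\eta$ of $h_s^{z,t}(\theta)$, except with probability $2\exp(-2K\eta^2/B^2)$.

There are only polynomially many pairs $(s,\theta)$ with $\theta\in\Theta_a$, and $K/B^2\ge n^{0.05}$. So some sample is accurate for all pairs. For that sample, (12) gives
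$$\sum_sh_s\le1+(|S|+2)\eta\le2,$$
and $h$ is a sketch. Let $\tau$ be its partition. By (12) and Lemma 5,
$$V_x(h^{z,M})\le V_x(h^\tau)+(2|S|+1)\eta.\tag{14}$$

Let $\mu_j$ be the empirical distribution of $x$ on the cell containing $j$. Under $\pi_a$, given $k$, $f$ and the parents' cells, the parents are independent and uniform in their cells. The target then has law $f(\mu_{j_1},\dots,\mu_{j_k})$. Every report has expected loss at least the uncertainty of this law, so
$$V_x(h^\tau)\le1-\mathbf E_{\pi_a}U\big(f(\mu_{j_1},\dots,\mu_{j_k})\big)+(|S|+2)\eta.\tag{15}$$

The average of $U(\mu_j)$ over class $b$ is the least loss of a guess that is constant on the cells of $\tau$. All such guesses lie in $\mathcal L_b^{t-1}$, so this average is at least $D_b^{t-1}$. By (8) and monotonicity, the expectation in (15) is at least $F_a(D^{t-1})$. Combining (9), (11), (14) and (15) gives
$$\mathrm{loss}(z)\ge F_a(D^{t-1})-\mathrm{err}_a(x)-(3|S|+5)\eta .$$
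This proves (13).

Suppose a vector $d$ as in Proposition 4 exists. Since $F\le U(\text{uniform})$ and losses are nonnegative, (13) gives $D^0\ge d$. By induction it gives $D^t\ge d$ for every $t$, contradicting $D^M=0$. The approximation errors do not accumulate, because the same vector $d$ serves as the barrier at every step. ∎

### 6.5 Application to Parity and Flat Games

We now prove Theorem 2. Throughout, we use the Poisson identity
$$\mathbf E_{\pi_a}\prod_{r=1}^k(1-\beta_{j_r})=1-\varphi_a(\bar\beta),$$
where $\bar\beta_b$ is the average of the numbers $\beta_j\in[0,1]$ over class $b$.

**(a)** Take $S=A$ and the zero-one loss, so that $U(\mu)=1-\max_\alpha\mu(\alpha)$. For parity functions,
$$1-2U(f(\mu_1,\dots,\mu_k))=\prod_r(1-2U(\mu_r)).$$
Hence $F(d)=\varphi(2d)/2$ is admissible. If $d$ blocked $2\,\mathrm{err}(x)+2\varepsilon$, then $d/2$ would violate Proposition 4.

**(b)** Use the same loss. Let $p$ be the product law of the inputs, with largest atom $p_{\max}$, and let $P$ be the law of the output. Put
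$$Q=\sum_{\omega\ne\omega'}p(\omega)p(\omega')\,\mathbf 1[f(\omega)=f(\omega')].$$
For every action, $P(\alpha)^2\le p_{\max}P(\alpha)+Q$, so $P(\alpha)\le p_{\max}+\sqrt Q$.

For flat functions $\mathbf E\,Q\le1/q$. Also $p_{\max}=\prod_r(1-U(\mu_r))$. Hence $F=\varphi-q^{-1/2}$ is admissible, and Proposition 4 gives the claim.

**(c)** Let $S$ be a finite set of distributions on $A$ that contains the point masses $\mathbf 1_\alpha$. Choose it so that every distribution is within squared Euclidean distance $2\zeta$ of $S$. Take $\ell(s,\alpha)=\frac12\|s-\mathbf 1_\alpha\|_2^2$. Then
$$0\le U(\mu)-\tfrac12(1-\|\mu\|_2^2)\le\zeta .$$
For flat functions,
$$\mathbf E(1-\|P\|_2^2)=(1-1/q)\Big(1-\prod_r\|\mu_r\|_2^2\Big).$$
So $F(d)=\frac12(1-1/q)\,\varphi(2(d-\zeta)_+)$ is admissible.

Let $d$ be a small positive multiple of a nonnegative Perron vector of $\Lambda$. Since $(1-1/q)\rho(\Lambda)>1$, the formula for $F$ at $\zeta=0$ gives $F_a(d)>d_a$ on the support of $d$. By continuity this remains true for some $\zeta>0$. Apply Proposition 4 with $\varepsilon$ equal to half the smallest of these gaps. ∎

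## 7 Related Work

The moving target function problem, the error measure and the notion of impact come from Vidal and Durfee [1]. The restriction that agents do not see each other's payoffs is the uncoupledness of Hart and Mas-Colell [2]. Conitzer and Sandholm [3] and Hart and Mansour [4] used communication complexity to bound learning time.

Babichenko and Rubinstein [5] proved exponential communication lower bounds in many-player games, even when a small constant fraction of the players may fail to best respond. Their games are specially constructed, and the constant is not sharp. Goldberg and Pastink [6] obtained a sharp approximation constant for two players with one-way communication. Hutchcroft, Rospuskova and Tamuz [7] showed that local communication leaves a positive inefficiency in coordination problems on non-amenable networks. We know of no earlier exact error limit for large games that holds against all protocols with public communication.

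For random games, Daskalakis, Dimakis and Mossel [8] studied the existence of pure equilibria on random graphs. Johnston, Savery, Scott and Tarbush [9] proved eventual convergence of a simple dynamic in almost all many-player generic games that have a pure equilibrium, and left convergence time aside.

A two-action flat game is a Kauffman network. Its transition under simultaneous updating was found by Derrida and Pomeau [10]. Theorem 2(c) shows that this transition binds every learning algorithm within the stated horizon. Marcus, Turner, Bunin and Derrida [11] computed moments of the number of fixed points, and Appendix A adapts their second moment formula.

Choosing anchors is a local version of the directed feedback vertex set problem, which Zhou [12] studied on random digraphs by methods of statistical physics. Building an acyclic set in many small random steps is familiar from local algorithms on undirected graphs; see Hoppen and Wormald [13]. Our agents must do so without knowing whom they affect.

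The lower bound combines several standard tools. These are the product structure of communication transcripts, Maurey's approximation by sampling, and weak regularity [14]. Turning a predictor of a parity into a predictor of its inputs is the idea behind Yao's XOR lemma [15]. Eq. (1) resembles the recursions used to analyze erasure codes [16]. The contribution of Section 6 is to repeat the extraction at every symbol of the transcript, with no growth in list size and no accumulated loss.

## 8 Limitations and Future Work

1. For flat games with a fixed number of actions, we locate the transition exactly but determine the least error only to within $q^{-1/2}$. The exact worst-case error for fixed $q\ge3$ also remains open.
2. Dependencies in our networks are almost never mutual. Mutual dependence tells an agent whom it affects, and the limit may then change.
3. The optimal rule assumes cooperating agents who know $\Lambda$ and their own types. Anchors accept being wrong so that others can be right. The lower bounds apply equally to selfish or less informed agents, but such agents may be unable to reach them.
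4. Theorem 3 relies on public actions and unlimited computation. Agents who see only their own payoffs may stay above the floor for much longer than $\log n$ rounds. We have not proved this.

## 9 Summary

We have shown that the impacts in a large random MAS impose a limit on all fast learning algorithms, and that one difference equation calculates it. A local rule approaches the limit in bounded time in every game. In parity games, and in flat games as the number of actions grows, improving on it takes order $n\log n$ symbols of communication. A designer can therefore use the impacts to tell how much error better learning could remove, and how much requires a change in the system.

## Appendix A: Derivation of Theorem 3

Let $Z$ count the profiles with zero error. Each profile has zero error with probability $q^{-mn}$, so $\mathbf EZ=1$.

Take two profiles that differ on a set $D$ containing $k_b$ agents of each class $b$. An agent of class $a$ outside $D$ has different targets in the two profiles with probability
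$$P_a=(1-1/q)\Big(1-\prod_b(1-p_{ab})^{k_b}\Big)$$
in flat games, and with probability
$$P_a=\tfrac12\Big(1-\prod_b(1-2p_{ab})^{k_b}\Big)$$
in parity games. For large $n$, the corresponding probability for an agent inside $D$ is at most $P_a$.

Given that the two targets differ, they form a uniform pair of distinct actions. Given that they agree, their common value is uniform. Summing over pairs of profiles gives
$$\mathbf EZ^2\le\sum_{k_1,\dots,k_m}\prod_a\binom n{k_a}P_a^{k_a}(1-P_a)^{n-k_a}\le(n+1)^m,$$
since each factor is a binomial probability. Hence $\Pr[Z>0]\ge(n+1)^{-m}$.

Let $Y$ be the least number of wrong agents in any profile. Changing one type changes $Y$ by at most 1. McDiarmid's inequality gives
$$(n+1)^{-m}\le\Pr[Y=0]\le\exp\big(-2(\mathbf EY)^2/(mn)\big).$$
So $\mathbf EY=O(\sqrt{n\log n})$, and $Y=o(n)$ whp.

Finally, choose $k_0$ so that whp at most $\varepsilon n/2$ agents have more than $k_0$ parents. Those agents play a reserved code word, and every other agent spells out its type. This takes $O(\log n)$ rounds. All agents then play the lexicographically first profile that minimizes the number of wrong agents among those who announced their types. Whp every class has error at most $\varepsilon$. ∎
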